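# Amortizing the Price of Sparsification: The Sharp Threshold for Many Signals Sharing One Sparsified Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparsification model of Chaabouni and Gamarnik, observations come from a dense Gaussian design, but the decoder keeps only about $d$ of the $p$ entries of each row. We ask whether the resulting cost in sample size persists when the same design measures $K$ independent $s$-sparse binary signals. For $\log p\ll s\ll p$, with $d$ and $K$ proportional to $p$, we find the exact threshold and show that it is all-or-nothing. It has two phases. When $K+d<p$, it is of order $s\log(p/s)$, with an explicit constant. When $K+d>p$, it falls by a factor of order $\log s$, to $K/(K+d-p)$ times the threshold for a fully known design. With $2p$ signals, for example, erasing 99% of the design less than doubles the required sample size.

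## 1 Introduction

Sparse recovery asks for an $s$-sparse signal $\beta\in\{0,1\}^p$ given $Y=X\beta+Z$, where $X\in\mathbb R^{n\times p}$ is standard Gaussian and the noise has constant variance. The information-theoretic benchmark for this problem is [2, 3]
$$n_{\rm INF}=\frac{2s\log(p/s)}{\log s}.$$

A dense design is expensive to store. Chaabouni and Gamarnik [1] therefore study *sparsification*: each entry of $X$ is kept with probability $\psi=d/p$, while $Y$ is still generated by the dense matrix. For $s=\Theta(p)$ and small fixed $\psi$, they show that $O(p/\psi^2)$ samples suffice for any fixed accuracy. They call the ratio to the dense threshold the *price of sparsification*, and their bound on it is of order $(\log p)/\psi^2$. Error bounds for a single regression with missing covariates go back to [4, 5].

### 1.1 Reusing a sparsified design

A design is usually stored because it will be used again. *Must the price of sparsification be paid in full for every signal?*

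If the signals are decoded separately, the erased entries act as noise, and at least $(2-o(1))s\log(p/s)/\log\frac1{1-\psi}$ samples are needed. But the same erased entries corrupt every signal, and a joint decoder might exploit this.

Our main result (Theorem 1) says exactly how much it gains. For $K\sim\kappa p$ independent signals, none of them known in advance, the threshold is
$$
n^\star\sim
\begin{cases}
\dfrac{2s\log(p/s)}{\frac1\kappa\int_0^\kappa\log\frac1{1-\psi-t}\,dt}, & \kappa+\psi<1,\\[3ex]
\dfrac{\kappa}{\kappa+\psi-1}\; n_{\rm INF}, & \kappa+\psi>1.
\end{cases}\tag{1}
$$
Below it, no positive fraction of the supports can be found. Above it, all but a vanishing fraction can.

The union bound of [1] is hard to use here, since it would have to control the joint spectral behaviour of the true signal matrix and every competitor. We instead reveal a nearly maximal part of the signals that the data almost determine, and show that given this part the data have nearly Gaussian entropy.

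The revealing step is related to the pinning method [14]. The entropy estimate adapts the Stein-kernel representation of the score from [12, 13] to degenerate covariances and data-dependent conditioning.

### 1.2 Blind calibration and dictionary learning

Recovering many sparse signals from an imperfectly known design is called blind calibration, or dictionary learning when nothing is known about the design.

The closest earlier work is that of Krzakala, Mézard and Zdeborová [6], extended in [7]. They consider a noisy copy of the design, linear sparsity and $K=\Theta(p)$. Their non-rigorous replica computation predicts that a parameter count gives the noiseless threshold. Barbier and Macris [8] propose a spectral replica method for the mutual information at positive noise. Our second phase is an analogue of that parameter count, and of the degrees-of-freedom count for non-coherent channels [11].

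Our first phase is not a parameter count. The effective signal-to-noise ratio stays bounded, and there are too few signals to identify the design. Rigorous dictionary-learning results such as [9, 10] give efficient algorithms, but they need at least $p$ signals and do not give sharp constants. To our knowledge, neither line of (1) has been proved before.

### 1.3 Outline and Notations

Section 2 states the results. Section 3 computes the conditional entropy of the signals, and Section 4 deduces the threshold. Section 5 concludes. The appendix proves the facts we need about random sparse matrices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero; this operation at most doubles each of these norms. The matrix $M_h$ consists of the rows of $M$ in $h$, and $M_{\cdot S}$ of its columns in $S$. We abbreviate $M+tI$ to $M+t$.

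For binary arrays, $|\cdot|$ counts ones, and $\le$ and $\wedge$ act entrywise. Shannon entropy and mutual information are $\mathrm H$ and $\mathrm I$. Constants $c,C>0$ may depend on $\kappa,\psi,\sigma$ and may change from line to line.

## 2 Joint Recovery using a Sparsified Design

### 2.1 Setting

Fix $\sigma,\kappa>0$ and $\psi\in[0,1)$ with $\kappa+\psi\neq1$. Let $p\to\infty$ with
$$s/\log p\to\infty,\qquad s/p\to0,\qquad K/p\to\kappa,\qquad d=\psi p.$$

The signal matrix $A\in\{0,1\}^{p\times K}$ has independent columns $\beta_1,\dots,\beta_K$, each uniform among the vectors with $s$ ones. Its rows are $a^1,\dots,a^p$.

Independently, let $X$ and $B$ be $n\times p$ matrices with i.i.d. $\mathcal N(0,1)$ and $\mathrm{Ber}(\psi)$ entries, and let $Z$ be $n\times K$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. The decoder sees
$$D=(B,\tilde X,Y),\qquad \tilde X_{ij}=B_{ij}X_{ij},\qquad Y=XA+Z.$$
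An estimator $\hat A(D)$ is a binary matrix with $s$ ones per column. Its error is the average fraction of each support that it misses:
$$\operatorname{err}(\hat A)=1-\frac{\langle A,\hat A\rangle}{Ks}=\frac{\|A-\hat A\|_F^2}{2Ks}.$$

Put $q=s/p$, $L=\log(p/s)$ and $H_0=K\log\binom ps\sim KsL$. Define
$$
n^\star=\frac{2H_0}{\Lambda},\qquad
\Lambda=\begin{cases}p\int_0^\kappa\log\frac1{1-\psi-t}\,dt,&\kappa+\psi<1,\\[1ex] p\,(\kappa+\psi-1)\log s,&\kappa+\psi>1.\end{cases}
$$
This agrees with (1), and $n^\star\to\infty$.

### 2.2 Results

**Theorem 1 (Sharp threshold for joint recovery).** *Fix $\varepsilon\in(0,1)$.*

*(i) If $n\le(1-\varepsilon)n^\star$, then $\operatorname{err}(\hat A)\to1$ in probability for every estimator.*

*(ii) If $\psi>0$ and $n\ge(1+\varepsilon)n^\star$, then $\operatorname{err}(\hat A)\to0$ in probability for some estimator.*

The theorem rests on the following formula, which also covers the fully blind case $\psi=0$.

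**Theorem 2 (Conditional entropy).** *If $n/n^\star\to\lambda\in(0,\infty)$, then*
$$\mathrm H(A\mid D)=\big((1-\lambda)_++o(1)\big)H_0.$$

*Proof sketch.* A row of data carries at most about $\Lambda/2$ nats, which gives the lower bound.

For the upper bound, choose $F\le A$ as large as possible subject to having small entropy given $D$. Suppose it contains a fraction $\rho$ of the ones. Maximality implies that, given $(D,F)$, the remaining ones contribute to the posterior covariance structure like independent noise. It follows that each row carries at least $(1-\rho)\Lambda/2$ nats about them.

Their entropy is at most about $(1-\rho)H_0$, so they are exhausted at $n^\star$, whatever $\rho$ is. Below $n^\star$, the two bounds are compatible only if $\rho\to0$. ∎

**Corollary 3 (Few signals, and linear sparsity).** *Let $\psi>0$ and $\varepsilon,\delta\in(0,1)$.*

*(i) If instead $1\le K=o(p)$ and $n\le(1-\varepsilon)\,2s\log(p/s)/\log\frac1{1-\psi}$, then every estimator has error tending to $1$ in probability.*

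*(ii) If instead $s=\lfloor\alpha p\rfloor$ for a fixed, sufficiently small $\alpha>0$, then for large $p$ the optimal expected error is at least $1-\delta$ when $n\le(1-\varepsilon)n^\star$, and at most $\delta$ when $n\ge(1+\varepsilon)n^\star$.*

**Remark 2.1 (Limitations).** Our estimator samples from a posterior distribution, and we make no claim about its running time. The error is averaged over the signals, and their independence is essential to the argument. At $\psi=0$ the rows of $A$ are identifiable only up to permutation, and we do not prove recovery in that sense.

These results have several consequences.

- **A signal is worth one stored entry per row.** The first line of (1) is the harmonic mean of the bounds in Corollary 3(i) for the row budgets $d,d+1,\dots,d+K-1$. It is as if each decoded signal revealed one more entry of every row.

- **Price of sparsification.** Table 1 lists the price. It becomes bounded once $K$ exceeds the number of erased entries per row by a constant factor, and it tends to $1$ as $\kappa\to\infty$.

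- **Sparsification budget.** For fixed $\kappa\ne1$, the constants in (1) stay bounded as $\psi\to0$. For $s=\alpha p$ with small $\alpha$ and $\kappa>1$, Corollary 3(ii) gives a sample size $O(p/\log p)$, compared with $O(p/\psi^2)$ for one signal in [1].

- **Recovery without learning the design.** When $\kappa+\psi<1$, each row of $X$ remains undetermined in about $p-d-K$ directions, even given $A$. The gain from joint decoding does not require reconstructing $X$.

*Table 1. Required sample size divided by $n_{\rm INF}$, to first order.*

| Number of signals | Price |
|---|---|
| $K=o(p)$ | at least $\log s\big/\log\frac1{1-\psi}$ |
| $0<\kappa<1-\psi$ | $\kappa\log s\big/\int_0^\kappa\log\frac1{1-\psi-t}\,dt$ |
| $\kappa>1-\psi$ | $K/(K+d-p)$ |

**Example 2.1.** Let $\psi=0.01$. Separate decoding needs at least $198\,s\log(p/s)$ samples. With $p/2$ signals the threshold is about $6.2\,s\log(p/s)$. With $2p$ signals it is about $1.98\,n_{\rm INF}$.

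## 3 Conditional Entropy: Proof of Theorem 2

Let $\bar A=A-q\mathbf 1\mathbf 1^\top$. For a $p\times p$ matrix $M$, put
$$\operatorname{dev}(M,\beta)=\frac1s\max_{u,v\le\beta}|u^\top\operatorname{off}(M)\,v|,$$
where $u$ and $v$ are binary. The following facts are proved in Appendix A.

**Lemma 3.1.** *Fix $\delta>0$ and let $p$ be large.*

*(a) For some constant $C_0\ge1$, the event $\mathcal G=\{\|\bar A\|\le C_0\sqrt s\}$ has probability $1-o(1)$. On $\mathcal G$, every row has $|a^j|\le2C_0^2s$.*

*(b) For deterministic $M$ with $\|M\|\le1$,*
$$\mathbb P\big(|\beta_1^\top M\beta_1/s-\operatorname{tr}M/p|>\delta\big)\le e^{-c_\delta s}.$$

*(c) Consider at most $2^{Ks+p}$ sequences $(M_k^\iota)_{k\le K}$, where $M_k^\iota$ is a function of $\beta_1,\dots,\beta_{k-1}$ and $\|M_k^\iota\|\le1$. Uniformly over such families,*
$$\mathbb E\max_\iota\sum_k\operatorname{dev}(M_k^\iota,\beta_k)=o(p).$$

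*(d) On $\mathcal G$, all $g_1,\dots,g_K\in[0,1]^p$ with $\sum_k\|g_{k+1}-g_k\|_1\le2p$ satisfy*
$$\sum_k\big|\langle\beta_k,g_k\rangle/s-\|g_k\|_1/p\big|\le Cps^{-1/3}.$$

*(e) There is $\theta>0$ such that, with probability $1-o(1)$, every $u\in\{0,1\}^K$ with $|u|\le2C_0^2s$ and $\max_j\langle a^j,u\rangle\le\theta s$ satisfies $\|\bar Au\|^2\le s|u|+\delta s^2$.*

*(f) Let $h\subset[p]$ be independent of $A$, with $|h|/p\to\pi>0$ in probability. If $\pi>\kappa$, the spectral distribution of $A_h^\top A_h/s$ converges in probability to a law $\mu$ with compact support in $(0,\infty)$ and*
$$\kappa\int\log x\,d\mu(x)=\int_0^\kappa\log(\pi-t)\,dt.$$
*If $\pi<\kappa$, then with high probability all but $o(p)$ of the $|h|$ singular values of $A_h/\sqrt s$ lie in a fixed interval $[c,C]$.*

Conditioning the prior on $\mathcal G$ changes $\mathrm H(A\mid D)$ by $o(H_0)$ and error probabilities by $o(1)$. It multiplies expectations of nonnegative variables by at most $1+o(1)$, and it preserves exchangeability of the columns. **Except in Section 3.1 and the appendix, we take $A$ uniform on $\mathcal G$.**

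A *part* of $A$ is a binary matrix $F\le A$ that is a measurable function of $(A,D)$. Give it the score
$$\Phi(F)=\mathbb E|F|-\mathrm H(F\mid D)/\sqrt L.$$
Fix a part $F$ whose score is within $1$ of the supremum. Set $R=A-F$ and $\rho=\mathbb E|F|/(Ks)$. We write $f_k,r_k$ for the columns of $F,R$, and $r^j$ for the rows of $R$. Comparison with the zero part gives
$$\mathrm H(F\mid D)\le\sqrt L\,(Ks+1)=o(H_0).\tag{2}$$

**Proposition 3.1.** $\mathrm H(A\mid D)\ge(1-\lambda-o(1))H_0$.

**Proposition 3.2.** $\mathrm I(A;D\mid F,B)\ge(1-\rho)\,n\Lambda/2-o(H_0)$.

*Proof of Theorem 2.* The weights $|r_k|$ are determined by $F$, and $\log\binom pr\le rL+s$ for $r\le s$. Hence $\mathrm H(A\mid F)\le(1-\rho)KsL+Ks$. By (2) and Proposition 3.2,
$$
\begin{aligned}
\mathrm H(A\mid D)&\le \mathrm H(F\mid D)+\mathrm H(A\mid F)-\mathrm I(A;D\mid F,B)\\
&\le(1-\rho)(1-\lambda)H_0+o(H_0).
\end{aligned}\tag{3}
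$$
Together with Proposition 3.1 and nonnegativity of entropy, this proves the theorem. ∎

In what follows, $b_i=\{j:B_{ij}=1\}$, $h_i=[p]\setminus b_i$ and $t_0=\sigma^2/s$. The rows $X_i,Y_i,Z_i,B_i$ are treated as column vectors.

### 3.1 Proof of Proposition 3.1

Each entry of $Y/\sqrt s$ has variance $1+t_0$. Given $(A,B,\tilde X)$, the vectors $Y_i/\sqrt s$ are independent Gaussians with covariances $\Sigma_i=t_0+A_{h_i}^\top A_{h_i}/s$. The Gaussian maximum-entropy bound gives
$$\mathrm I(A;D)\le\frac n2\big(K\log(1+t_0)-\mathbb E\log\det\Sigma_1\big).$$

The determinant is the product of the successive conditional variances. The $k$-th is at least $t_0+\|P_k\beta_k\|^2/s$, where $P_k$ projects onto the vectors supported on $h_1$ and orthogonal to $\beta_1,\dots,\beta_{k-1}$. This projection has rank at least $|h_1|-k+1$.

By Lemma 3.1(b) and a binomial tail bound, the $k$-th variance is at least $\max\{t_0,\,1-\psi-k/p-\delta\}$ for all $k$, outside an event of probability $p^{-\omega(1)}$. On that event it is still at least $t_0$.

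Summing logarithms and letting $\delta\to0$ after $p\to\infty$ gives $-\mathbb E\log\det\Sigma_1\le(1+o(1))\Lambda$ in both phases. ∎

### 3.2 Proof of Proposition 3.2

Write $\mathbb E_\circ=\mathbb E[\,\cdot\mid D,F]$. For $b\subset[p]$, define
$$\Gamma_b(F)=\begin{pmatrix}I&F_b/\sqrt s\\ F_b^\top/\sqrt s& I+\operatorname{off}(F^\top F)/s\end{pmatrix}.$$
For $x\sim\mathcal N(0,I_p)$, this is the covariance of $(x_b,F^\top x/\sqrt s)$ after independent noise has been added to make every variance equal to $1$. In particular it is positive semidefinite.

The next two lemmas are proved in Sections 3.3 and 3.4.

**Lemma 3.2.** *We have*
$$\mathbb E\|\mathbb E_\circ R\|_F^2=o(ps),\qquad \mathbb E\big\|\operatorname{off}\big(\mathbb E_\circ[A^\top A]-F^\top F\big)\big\|_*=o(ps).$$

**Lemma 3.3.** *Fix $\eta\in(0,1)$ and let $\Lambda_\eta=-p\int_0^\kappa\log\big(\eta+(1-\psi-t)_+\big)\,dt$. Then*
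$$-\mathbb E\sum_i\log\det(\Gamma_{b_i}(F)+\eta)\le\rho\,n\Lambda_\eta+o(np).$$

*Step 1: a Gaussian mixture.* Let $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$, so that $A\Pi=\bar A\Pi$. Put $W_i=(X_{i,b_i},\Pi Y_i/\sqrt s)$, which is a function of $D$. Given $(A,B)$, these vectors are independent centered Gaussians with covariances
$$\Gamma_i=\begin{pmatrix}I&A_{b_i}\Pi/\sqrt s\\ \Pi A_{b_i}^\top/\sqrt s&\Pi A^\top A\Pi/s+t_0\Pi\end{pmatrix}.$$
We have $\|\Gamma_i\|\le C$. Without the term $t_0\Pi$, this matrix has rank at most $p$.

Let $W=(W_i)_{i\le n}$, of dimension $N\le n(p+K)$, and set
$$\Gamma=\bigoplus_i\Gamma_i,\qquad\Gamma_0=\bigoplus_i\Gamma_{b_i}(F),\qquad\tau=\mathbb E_\circ\Gamma.$$
We will use repeatedly that, for matrices with at most $p$ rows,
$$\|M\|_*\le\sqrt p\,\|M\|_F,\qquad\|M^\top M-M'^\top M'\|_*\le(\|M\|_F+\|M'\|_F)\|M-M'\|_F.\tag{4}$$
Since $\|A-A\Pi\|_F^2=\|A\mathbf 1\|^2/K=O(s^2)=o(ps)$, Lemma 3.2 and (4) give
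$$\mathbb E\|\tau-\Gamma_0\|_*=o(np).\tag{5}$$

*Step 2: adding noise.* Let $W_t=W+\sqrt t\,G$, where $G$ is a fresh standard Gaussian vector. Put $U=(F,B)$ and $\phi_t(M)=t\operatorname{tr}(M+t)^{-1}$. Define
$$\hat G_t=\mathbb E[G\mid W_t,U],\qquad e_t=\mathbb E[G\mid W_t,U,A]-\sqrt t\,(\Gamma+t)^{-1}W_t.$$
The subtracted vector is $\mathbb E[G\mid W_t,A,B]$, and its mean squared norm is $\mathbb E\phi_t(\Gamma)$.

By de Bruijn's identity, the differential entropy of $W_t$ given a variable $V$ has derivative $\mathbb E\|\mathbb E[G\mid W_t,V]\|^2/(2t)$. Apply this with $V=(A,B)$, $V=(U,A)$ and $V=U$, and take differences. Data processing then gives
$$\int_0^\infty\mathbb E\|e_t\|^2\,\frac{dt}t\le2\,\mathrm I(F;W\mid A,B)\le2Ks\log2,\tag{6}$$
and, for any $0<t_1<t_2$,
$$2\,\mathrm I(A;D\mid U)\ge\int_{t_1}^{t_2}\big(\mathbb E\phi_t(\Gamma)-\mathbb E\|\hat G_t\|^2\big)\frac{dt}t.\tag{7}$$

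*Step 3: a Stein identity.* We compute $\mathbb E[(\Gamma+t)G\mid W_t,U]$ in two ways, conditioning first either on $(W_t,U,A)$ or on $(D,F,G)$. Equating the results gives
$$(\Gamma_0+t)\hat G_t=\sqrt t\,W_t+\zeta_t,\qquad\zeta_t=\mathbb E\big[(\Gamma+t)e_t-(\tau-\Gamma_0)G\mid W_t,U\big].$$
Let $t'=\max(t,\eta)$ and $Q=(\Gamma_0+t')^{-1}$, which is a function of $U$. Then
$$\hat G_t=(t'-t)Q\hat G_t+\sqrt t\,QW_t+Q\zeta_t.$$
Take the inner product with $\hat G_t$. The three resulting terms are controlled as follows.

- Jensen's inequality gives $\mathbb E\langle\hat G_t,Q\hat G_t\rangle\le\mathbb E\operatorname{tr}Q$.
- We have $\mathbb E\langle\hat G_t,QW_t\rangle=\mathbb E\langle G,QW_t\rangle=\sqrt t\,\mathbb E\operatorname{tr}Q$.
- The matrices $Q$, $Q(\Gamma+t)$ and $Q(\tau-\Gamma_0)$ have norm at most $C/\eta$. Since $\|M\|_F^2\le\|M\|\|M\|_*$, we get $\mathbb E\|Q\zeta_t\|^2\le C_\eta(\mathbb E\|e_t\|^2+\mathbb E\|\tau-\Gamma_0\|_*)$.

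By Cauchy–Schwarz and (5), uniformly in $t$,
$$\mathbb E\|\hat G_t\|^2\le\mathbb E\phi_{t'}(\Gamma_0)+C_\eta\sqrt{np\,\mathbb E\|e_t\|^2}+o(np).\tag{8}$$

*Step 4: the phase $\kappa+\psi<1$.* Here $np\asymp H_0$. Insert (8) in (7) on a fixed interval $[\eta,T]$. By (6), the error terms contribute $o(H_0)$.

The function $\phi_t(M)/t$ is the derivative of $\log\det(M+t)$. Also $\operatorname{tr}\Gamma_0=N$, so $\log\det(\Gamma_0+T)-\log\det(\Gamma+T)\le N/T$. Therefore
$$2\,\mathrm I(A;D\mid U)\ge\mathbb E\log\det(\Gamma_0+\eta)-\mathbb E\log\det(\Gamma+\eta)-Cnp/T-o(H_0).$$

By Lemma 3.3 and $\Lambda_\eta\le\Lambda$, the first term is at least $-\rho n\Lambda-o(H_0)$. For the second, a Schur complement and the bound $\|A_{b_i}\Pi\|\le C_0\sqrt s$ give
$$\log\det(\Gamma_i+\eta)\le\eta p+\log\det\big(C\eta+A_{h_i}^\top A_{h_i}/s\big).$$
By Lemma 3.1(f), the right side has expectation at most $-\Lambda+C\eta p+o(p)$. The logarithm is uniformly integrable here because the spectral distribution has mean at most $1$.

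Letting $\eta\to0$ and $T\to\infty$ proves the proposition in this phase.

*Step 5: the phase $\kappa+\psi>1$.* Put $\chi=\kappa+\psi-1$. Now $np\log s\asymp H_0$. Insert (8) in (7) on $[t_0,\eta]$. By (6) and Cauchy–Schwarz, the error terms contribute at most
$$C_\eta\sqrt{np\log s\cdot Ks}+o(np\log s)=o(H_0).$$

At least $|b_i|+K-p$ eigenvalues of $\Gamma_i$ are at most $t_0$, so
$$\int_{t_0}^\eta\mathbb E\phi_t(\Gamma)\,\frac{dt}t\ge(1-o(1))\,np\chi\log s.$$

To bound $\phi_\eta(\Gamma_0)$, take $x\ge0$ and put $w=x+\eta$, $z=\eta/w$. Then
$$z\log\tfrac1\eta=z\log\tfrac1z+z\log\tfrac1w\le1-\log w+w.$$
Sum this over the eigenvalues $x$ of $\Gamma_0$. Lemma 3.3 and the bound $\Lambda_\eta\le p\chi\log(1/\eta)+p$ give
$$\mathbb E\phi_\eta(\Gamma_0)\le\rho\,np\chi+Cnp/\log(1/\eta).$$
Hence
$$2\,\mathrm I(A;D\mid U)\ge(1-\rho)n\Lambda-CH_0/\log(1/\eta)-o(H_0).$$
Letting $\eta\to0$ completes the proof. ∎

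### 3.3 The posterior covariance: proof of Lemma 3.2

*Step 1: maximality.* Let $A'$ be a conditionally independent copy of $A$ given $(D,F)$, with rows $a'^l$. Realize it as a function of $(D,F)$ and an independent random seed.

For each $j$, let $l(j)$ maximize $\langle r^j,a'^l\rangle$, and add $r^j\wedge a'^{l(j)}$ to row $j$ of $F$. For every fixed seed, this produces a part $F^+$.

Given $(D,F)$, the part $F^+$ is described by the indices $l(j)$ and one subset of each row $a'^{l(j)}$. This costs at most $p\log p+2C_0^2ps=O(ps)$ nats. Since $\Phi(F^+)\le\Phi(F)+1$, averaging over the seed gives
$$\mathbb E\sum_j\max_l\langle r^j,a'^l\rangle\le1+O(ps/\sqrt L)=o(ps).\tag{9}$$
In particular, $\mathbb E\|\mathbb E_\circ R\|_F^2\le\mathbb E\langle R,A'\rangle=o(ps)$. This is the first claim.

*Step 2: bounded approximations.* Put $\hat F=\mathbb E_\circ\bar A$ and $\hat R=\bar A-\hat F$. Both have operator norm at most $2C_0\sqrt s$. Since $\hat F-F=R-\hat R=\mathbb E_\circ R-q\mathbf 1\mathbf 1^\top$,
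$$\mathbb E\|\hat F-F\|_F^2=\mathbb E\|\hat R-R\|_F^2=o(ps).\tag{10}$$
Let
$$\Omega=\operatorname{off}\big(\mathbb E_\circ[\bar A^\top\bar A]-\hat F^\top\hat F\big)=\operatorname{off}\mathbb E_\circ[\hat R^\top\hat R].$$
By (4), (10) and $\|A-\bar A\|_F^2=o(ps)$, it suffices to prove $\mathbb E\|\Omega\|_F^2=o(ps^2)$. Conditional independence gives
$$\mathbb E\|\Omega\|_F^2=\mathbb E\langle\hat R^\top\hat R,\operatorname{off}(\bar A'^\top\bar A')\rangle-\mathbb E\langle\hat R^\top\hat R,\operatorname{off}(\hat F^\top\hat F)\rangle.\tag{11}$$

*Step 3: the first term of (11).* By (4) and (10), replacing $\hat R$ with $R$ costs $o(ps^2)$. The term then equals
$$\mathbb E\sum_j\big(\|\bar A'r^j\|^2-s(1-q)|r^j|\big).$$
Every summand is $O(s^2)$. Apply Lemma 3.1(e) to $A'$, which has the same law as $A$. By (9), the expected number of rows $r^j$ that violate its overlap condition is $o(p)$. So the term is at most $(\delta+o(1))ps^2$ for every $\delta>0$.

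*Step 4: the second term of (11).* For an independent uniform subset $S\subset[K]$, this term equals
$$4\,\mathbb E\operatorname{tr}\big(\hat R_{\cdot S^c}^\top\,\hat R_{\cdot S}\hat F_{\cdot S}^\top\,\hat F_{\cdot S^c}\big).$$
Let $[M]$ be the Frobenius projection of $M$ onto the convex set $\{\|\cdot\|\le2C_0\sqrt s\}$, and put $Q=[R_{\cdot S}][F_{\cdot S}]^\top$. Projection is a contraction, so by (10) we may replace $\hat R_{\cdot S}\hat F_{\cdot S}^\top$ with $Q$ at a cost of $o(ps^2)$. Since $\|Q\|\le4C_0^2s$, we may then remove the two remaining hats at the same cost. What is left is
$$4\,\mathbb E\sum_{k\notin S}r_k^\top Qf_k=4\,\mathbb E\sum_{k\notin S}r_k^\top\operatorname{off}(Q)f_k,$$
because $r_k$ and $f_k$ have disjoint supports.

Encode $F$ by a label $\iota\in\{0,1\}^{s\times K}$ that records which of the ordered ones of each column are kept. For fixed $\iota$ and $S$, the matrix $Q$ depends only on the columns of $A$ in $S$. List those columns first. Lemma 3.1(c) then shows that the last display is $o(ps^2)$ in absolute value. ∎

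### 3.4 A determinant inequality: proof of Lemma 3.3

Put $\rho_k=|f_k|/s$ and $w_k=\eta+(1-\psi-k/p)_+$. We prove the uniform bound
$$\mathbb E\max_{F\le A}\sum_i\Big(\sum_k\rho_k\log w_k-\log\det(\Gamma_{b_i}(F)+\eta)\Big)\le o(np).\tag{12}$$
To deduce the lemma, apply (12) after an independent uniform permutation of the columns. This leaves the determinants unchanged and gives each $\rho_k$ mean $\rho$.

*Step 1: successive variances.* Fix $b$, and let $h=[p]\setminus b$ and $m=|h|$. Let $x\sim\mathcal N(0,I_p)$, and let $y_k$ be $\langle f_k,x\rangle/\sqrt s$ plus independent Gaussian noise of variance $1-\rho_k+\eta$. Define
$$M_k=\operatorname{Cov}(x\mid x_b,y_{<k}),\qquad v_k=\operatorname{Var}(y_k\mid x_b,y_{<k}).$$
The covariance of $(x_b,y)$ is at most $\Gamma_b(F)+\eta$, so $\det(\Gamma_b(F)+\eta)\ge\prod_kv_k$. Moreover,
$$v_k=1+\eta-\frac{f_k^\top(I-M_k)f_k}s\ge\eta,\qquad M_{k+1}=M_k-\frac{M_kf_kf_k^\top M_k}{sv_k}.$$
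The matrices $M_k$ are positive semidefinite, and they decrease from the coordinate projection onto $h$ by steps of rank at most one. Hence $\operatorname{tr}M_k\ge m-k+1$ and $\sum_k\|M_{k+1}-M_k\|_*\le p$.

For $J\subset h$, let $P_J$ be the coordinate projection onto $J$. Below, $\delta_k$ denotes nonnegative errors, changing from line to line, that satisfy $\mathbb E\max_{F,J}\sum_k\delta_k=o(p)$ uniformly in $b$.

Let $Q_k$ be either $I-M_k$ or $M_kP_JM_k$. For a fixed label $\iota$ and set $J$, it depends only on $\beta_1,\dots,\beta_{k-1}$. The diagonals of the $Q_k$ have total $\ell_1$-variation at most $2p$. Lemma 3.1(c), and then $f_k\le\beta_k$ with Lemma 3.1(d), give
$$\frac{f_k^\top Q_kf_k}s\le\frac{\langle f_k,\operatorname{diag}Q_k\rangle}s+\delta_k,\qquad \frac{f_k^\top Q_kf_k}s\le\frac{\operatorname{tr}Q_k}p+\delta_k.\tag{13}$$
Taking $Q_k=I-M_k$ yields $v_k\ge\eta+(m-k+1)/p-\delta_k$.

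*Step 2: the diagonal of $M_k$.* Put $z_k=\operatorname{tr}(P_JM_k)$, and note that $\operatorname{tr}(M_kP_JM_k)\le z_k$. For $k\le m$, (13) and the two lower bounds on $v_k$ imply
$$z_k-z_{k+1}=\frac{f_k^\top M_kP_JM_kf_k}{sv_k}\le\frac{z_k}{m-k+1}+\delta_k.$$
Let $\theta_k=(m-k+1)_+/m$, with $\theta_k=0$ if $m=0$. By induction, $z_k\ge\theta_k|J|-\sum_l\delta_l$ for all $k$ and $J$.

Define
$$g_k(j)=\mathbf 1\{j\in h\}\,\big(\theta_k-(M_k)_{jj}\big)_+.$$
Choosing $J$ to be the support of $g_k$ gives $\mathbb E\max_{F,k}\|g_k\|_1=o(p)$. The sequence $(g_k)$ has variation at most $2p$. By Lemma 3.1(d), $\langle\beta_k,g_k\rangle/s$ is therefore itself an error term. The first inequality in (13) now gives
$$v_k\ge1+\eta-\rho_k+\theta_k\langle f_k,\mathbf 1_h\rangle/s-\delta_k.\tag{14}$$

*Step 3: averaging over the masks.* The columns of $B-\psi\mathbf 1\mathbf 1^\top$ in the support of $\beta_k$ form an $n\times s$ matrix with independent, centered, bounded entries. Its expected norm is $O(\sqrt n+\sqrt s)$. Therefore
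$$\mathbb E\max_{f\le\beta_k}\sum_i\big|\langle f,\mathbf 1_{h_i}\rangle-(1-\psi)|f|\big|\le C\sqrt{ns}\,(\sqrt n+\sqrt s)=o(ns).$$
Also $|h_i|/p\to1-\psi$ in probability. So, up to errors whose sum over $(i,k)$ has expected maximum $o(np)$, inequality (14) reads
$$v_k\ge(1-\rho_k)(1+\eta)+\rho_kw_k.$$
The logarithm is concave and is Lipschitz on $[\eta,\infty)$. Thus $\log v_k\ge\rho_k\log w_k$ up to errors of the same kind, which proves (12). ∎

## 4 Joint Recovery: Proofs of Theorem 1 and Corollary 3

### 4.1 Necessary condition

Extra rows can only help, so take $n=\lfloor(1-\varepsilon)n^\star\rfloor$. Proposition 3.1 and (3) give $\varepsilon\le(1-\rho)\varepsilon+o(1)$. Hence $\rho\to0$.

For any estimator, $A\wedge\hat A$ is a part whose entropy given $D$ is at most $Ks\log2$. Comparing its score with that of $F$ gives
$$\mathbb E\langle A,\hat A\rangle\le\rho Ks+1+Ks/\sqrt L=o(Ks).$$
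Randomized estimators are covered by averaging. This proves Theorem 1(i). ∎

### 4.2 Sufficient condition

Discard rows until $n=\lceil(1+\varepsilon)n^\star\rceil$. Our estimator $A'$ is a sample from the posterior of $A$ given $D$. Put $\Delta=A-A'$, so that $\|\Delta\|\le2C_0\sqrt s$. We must show that $\|\Delta\|_F^2=o(ps)$ in probability.

Let $D_1$ consist of $B$ and the first $\lceil n^\star\rceil$ rows of data. Let $D_2$ consist of the other $n_2\asymp n^\star$ rows. Sums over $i$ below run over the rows of $D_2$.

Given $D_1$, let $p_A$ be the density of $D_2$ under $A$, and let $\bar p$ be its posterior mixture. The affinity $\int\sqrt{p_Ap_{A'}}$ factors over the rows as $\prod_i\mathrm{BC}_i$.

We use a bound in the spirit of [15]. Relative to two independent draws from the posterior given $D_1$, the triple $(A,A',D_2)$ has density $p_Ap_{A'}/\bar p$. So $\bar p\big/\big(\sqrt{p_Ap_{A'}}\prod_i\mathrm{BC}_i\big)$ has mean $1$. Jensen's inequality and Theorem 2 give
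$$\mathbb E\sum_i\log\frac1{\mathrm{BC}_i}\le\mathrm I(A;D_2\mid D_1)\le\mathrm H(A\mid D_1)=o(H_0).\tag{15}$$

Affinity can only increase when the data are processed. For two centered Gaussians whose covariances have generalized eigenvalues $x_l$,
$$\log\frac1{\mathrm{BC}}=\frac12\sum_l\log\frac{1+x_l}{2\sqrt{x_l}}\ge\frac14\sum_l\Big(\frac{1-x_l}{1+x_l}\Big)^2.\tag{16}$$

**The phase $\kappa+\psi<1$.** Apply (16) to $W_i$. Its covariances $\Gamma_i,\Gamma_i'$ under $A,A'$ have bounded norms and a common range, so
$$\log(1/\mathrm{BC}_i)\ge c\|\Gamma_i-\Gamma_i'\|_F^2\ge c\|\Delta_{b_i}\Pi\|_F^2/s.$$
Since $n_2\gg\log p$, with high probability every index lies in at least $\psi n_2/2$ of the sets $b_i$. As $H_0\asymp n_2p$, (15) gives $\|\Delta\Pi\|_F^2=o(ps)$ in probability. Finally, $\|\Delta\|_F^2\le\|\Delta\Pi\|_F^2+\|\Delta\|^2$.

**The phase $\kappa+\psi>1$.** Let $P(h)$ project onto $\ker A_h\subset\mathbb R^K$, and put $P_i=P(h_i)$. Consider the statistic $P_i(Y_i-A_{b_i}^\top X_{i,b_i})$. It equals $P_iZ_i$ under $A$, and $P_i(Z_i-\Delta^\top X_i)$ under $A'$. By the equality in (16) and concavity of the logarithm,
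$$\log\frac1{\mathrm{BC}_i}\ge\frac14\log\det\Big(I+\frac{P_i\Delta^\top\Delta P_i}{\sigma^2}\Big)-K\ge\frac{c\log s}s\,\|\Delta P_i\|_F^2-K.$$
Since $H_0\asymp n_2p\log s$, (15) gives $n_2^{-1}\,\mathbb E\sum_i\|\Delta P_i\|_F^2=o(ps)$.

Given $A$, the $P_i$ are i.i.d. Their average therefore has mean squared Frobenius distance at most $K/n_2$ from its conditional mean. Also $\|\Delta^\top\Delta\|_F=O(s\sqrt p)$ and $n_2\to\infty$. Hence, for a fresh set $h$ distributed as $h_1$,
$$\mathbb E\|\Delta P(h)\|_F^2=o(ps).\tag{17}$$

Choose $\pi\in(1-\psi,\min(1,\kappa))$, and generate $h$ in two stages. First put each index in a set $h'$ with probability $\pi$. Then delete each element of $h'$ with probability $\gamma=1-(1-\psi)/\pi>0$.

Let $V$ be $A_{h'}/\sqrt s$ with its singular values clipped to the interval $[c,C]$ of Lemma 3.1(f). With high probability, $V$ has full row rank and differs from $A_{h'}/\sqrt s$ by a matrix of rank $o(p)$.

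Write any $u\in\mathbb R^K$ as $V^\top x+u^\perp$ with $Vu^\perp=0$. Its squared distance from the row space of $V_h$ is at least
$$\|u^\perp\|^2+c^2\sum_{j\in h'\setminus h}x_j^2.$$
The average of this quantity over the deletions is at least $\gamma(c/C)^2\|u\|^2$.

Apply this to each row of $\Delta$. The space $\ker V_h\cap\ker A_h$ has codimension $o(p)$ in $\ker V_h$, and $\|\Delta\|^2=O(s)$. Therefore
$$\gamma(c/C)^2\,\mathbb E\|\Delta\|_F^2\le\mathbb E\|\Delta P(h)\|_F^2+o(ps).$$
By (17), the right side is $o(ps)$. This proves Theorem 1(ii). ∎

### 4.3 Proof of Corollary 3

For (i), let one design measure $\lfloor\kappa p/K\rfloor$ independent groups of $K$ signals, and apply the estimator to each group. This leaves its expected error unchanged. The denominator in the first line of (1) tends to $\log\frac1{1-\psi}$ as $\kappa\to0$, so Theorem 1(i) applies for small $\kappa$.

If (ii) failed, we could choose counterexamples with $\alpha\to0$ and with $p$ growing fast enough that $s/\log p\to\infty$. They would contradict Theorem 1, whose proof applies along any subsequence. ∎

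## 5 Conclusion and Future Work

The price of sparsification depends on how often the design is used. With $o(p)$ signals it is at least of order $\log s$. With $\Theta(p)$ signals, each one lowers the threshold as if it restored one entry of every row for those that follow. Once the signals outnumber the erased entries by a constant factor, the price is $K/(K+d-p)$.

Three questions remain open: how much of this gain a polynomial-time decoder can obtain, how the threshold behaves in the window around $K=p-d$, and how small $d$ can be while still identifying the rows of $A$.

## Appendix A Omitted Proofs

### A.1 Proof of Lemma 3.1(a)

We use [16, Theorem 5.2]. Consider a graph on $m$ vertices with independent edges of probabilities at most $k/m$, where $k\ge\log m$. Its centered adjacency matrix has norm $O(\sqrt k)$ with probability at least $1-m^{-2}$.

Let $A^\circ$ be $p\times K$ with i.i.d. $\mathrm{Ber}(q)$ entries, and let $\bar A^\circ$ be its centered version. The cited theorem and the trivial bound $\|\bar A^\circ\|\le p+K$ give $\mathbb E(\|\bar A^\circ\|-C\sqrt s)_+\to0$.

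Construct $A^\circ$ from $A$ by adding or deleting uniformly chosen ones until each column has an independent weight $\xi\sim\mathrm{Bin}(p,q)$. By symmetry,
$$\mathbb E[\bar A^\circ\mid A]=\Big(1-\frac{\mathbb E(s-\xi)_+}{s(1-q)}\Big)\bar A=(1-o(1))\bar A.$$
Jensen's inequality now gives the norm bound. The row bound follows from $(1-q)^2|a^j|\le\|\bar A\|^2$. ∎

### A.2 Proof of Lemma 3.1(b) and (c)

We first show that, for deterministic $M$ with $\|M\|\le1$,
$$\mathbb P\big(\operatorname{dev}(M,\beta_1)>6\gamma\big)\le8^s(16q/\gamma^2)^{\gamma^2s}=e^{-(\gamma^2-o(1))sL}.\tag{18}$$

Let $M_0=\operatorname{off}(M)$, and draw the support of $\beta_1$ in random order $j_1,\dots,j_s$. Fix which draws belong to $u$ and which to $v$; there are $4^s$ choices.

Build vectors $u',v'$ starting from zero. Reject draw $l$ if $|(M_0v')_{j_l}|>\gamma$ or $|(M_0^\top u')_{j_l}|>\gamma$. Otherwise add it to $u'$ and $v'$ as prescribed. At most $8s/\gamma^2$ indices cause rejection, so each draw is rejected with conditional probability at most $16q/\gamma^2$.

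An accepted draw changes $u'^\top M_0v'$ by at most $2\gamma$. If fewer than $\gamma^2s$ draws are rejected, then $\|u-u'\|,\|v-v'\|\le\gamma\sqrt s$, and so $|u^\top M_0v|\le6\gamma s$. A union bound over the set of rejected draws proves (18).

Part (b) follows from (18) and Hoeffding's inequality for sampling without replacement, applied to the diagonal of $M$.

For (c), apply (18) conditionally, one column at a time. The probability that some sequence has at least $\gamma K$ terms above $6\gamma$ is at most
$$2^{Ks+p}\,2^K\,e^{-(\gamma^3-o(1))KsL}\to0.$$
Since $\operatorname{dev}\le2$ and $\gamma$ is arbitrary, (c) follows. ∎

### A.3 Proof of Lemma 3.1(d)

Split $[K]$ into $\ell=\lceil s^{1/3}\rceil$ intervals of length at most $2K/\ell$. On one interval, let $g$ be the first vector and let $w\in[0,1]^p$ be the coordinatewise oscillation. With $\bar\beta_k=\beta_k-q\mathbf 1$,
$$|\langle\bar\beta_k,g_k\rangle|\le|\langle\bar\beta_k,g\rangle|+|\langle\bar\beta_k,w\rangle|+2q\|w\|_1.$$
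By Cauchy–Schwarz, the first two terms sum to at most $2C_0\sqrt{2Ksp/\ell}$ over the interval. The norms $\|w\|_1$ sum to at most $2p$ over all intervals. The total is $O(p\sqrt{s\ell}+ps/\ell)=O(ps^{2/3})$. Dividing by $s$ proves the claim. ∎

### A.4 Proof of Lemma 3.1(e)

Fix $u$ and $\theta$. Each $\xi_j=\langle a^j,u\rangle$ is binomial, with mean $q|u|\le\nu:=2C_0^2sq$. The $\xi_j$ are negatively associated, since this property holds for uniform subsets and is preserved by independent unions and by sums over disjoint blocks [17].

Let $\varphi$ be either of the monotone functions
$$\varphi_\pm(\xi)=\min\{(\xi-q|u|)_\pm,\ \theta s\}^2.$$
Bennett's inequality gives
$$\mathbb P\big(\pm(\xi_j-q|u|)\ge x\big)\le\exp\big(-\tfrac x2\log(1+x/\nu)\big).\tag{19}$$
Put $\omega=L/(16\theta s)$. For $x\le\theta s$, concavity of the logarithm bounds the right side of (19) by $e^{-4\omega x^2}$. Hence $\mathbb Ee^{2\omega\varphi}\le2$.

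Fix $\gamma>0$, and put $x_0=\sqrt{\gamma/\omega}$ and $z=\gamma/(\omega\nu)$. Both tend to infinity, because $L/s\to0$ and $qL\to0$. Since $x\log(1+z/x)$ increases in $x$, (19) gives $\mathbb P(\varphi>x_0^2)\le(1+z/6)^{-3}$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{\omega\varphi};\,\varphi>x_0^2\big]=O(z^{-3/2})=o(\omega\nu).$$
On the complementary event, $e^{\omega\varphi}\le1+e^\gamma\omega\varphi$. As $\mathbb E\varphi\le\nu$ and $\gamma$ is arbitrary, we obtain $\log\mathbb Ee^{\omega\varphi}\le\omega\mathbb E\varphi+o(\omega\nu)$.

Negative association and Chernoff's bound now give, uniformly in $u$,
$$\mathbb P\Big(\sum_j\varphi(\xi_j)>p\,\mathbb E\varphi+\delta s^2/2\Big)\le\exp\Big(-\Big(\frac{\delta}{32\theta}-o(1)\Big)sL\Big).$$
There are at most $\exp((2C_0^2+o(1))sL)$ choices of $u$, so a union bound succeeds for small $\theta$.

Finally, $p\,\mathbb E(\varphi_++\varphi_-)\le s|u|$, and $\|\bar Au\|^2=\sum_j(\varphi_++\varphi_-)(\xi_j)$ whenever all $\xi_j\le\theta s$. ∎

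### A.5 Proof of Lemma 3.1(f)

We use [18, Theorem 2.1]. Suppose $x\in\mathbb R^m$ satisfies $(x^\top Mx-\operatorname{tr}M)/m\to0$ in probability for every sequence of matrices of bounded norm. Then, for i.i.d. copies $x_k$, the spectral distribution of $K^{-1}\sum_{k\le K}x_kx_k^\top$ converges to the Marchenko–Pastur law with parameter $\lim m/K$.

By part (b), this applies to $x=(\beta_1)_h/\sqrt q$, conditionally on $h$. If $\pi<\kappa$, the limit has compact support in $(0,\infty)$, which is the second claim.

If $\pi>\kappa$, recall that $A_hA_h^\top$ and $A_h^\top A_h$ have the same nonzero eigenvalues. So $\mu$ is the Marchenko–Pastur law with parameter $y=\kappa/\pi<1$, dilated by $\pi$. The undilated law has the standard logarithmic moment
$$-1-\frac{1-y}y\log(1-y)=\frac1y\int_0^y\log(1-t)\,dt,$$
which gives the stated formula. ∎
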